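# A Dichotomy Theorem for the Multicommodity Priority Facility Location Problem with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the metric priority facility location problem with penalties in which every client also asks for a commodity, and a catalog says which facility configurations supply which commodities. Assuming P ≠ NP, it determines all classes of catalogs that allow a constant approximation ratio. There are exactly two obstructions, called ladders and webs. If both have bounded order in the class, a deterministic LP-rounding algorithm achieves a constant ratio depending on the bound. Otherwise the integrality gap is unbounded, and for every constant $\rho$ the class contains a fixed catalog for which $\rho$-approximation is NP-hard.

**Keywords** Approximation algorithm, dichotomy theorem, facility location problem, hardness of approximation, LP rounding.

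## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), one opens facilities and connects each client to an open facility, so as to minimize the sum of the opening and connection costs. Shmoys, et al. [1] obtained the first constant ratio, Guha and Khuller [2] proved the lower bound 1.463, and Li [3] reached 1.488. The gap was recently closed by OpenAI [4] and Hajiaghayi, et al. [5]. These algorithms rely on the fact that a client may use the facility of a nearby client, which fails when facilities offer different services.

Some restrictions on service turn out to be harmless. In the priority facility location problem of Ravi and Sinha [6], a client accepts only facilities whose level-of-service meets its requirement. Mahdian [7] gave a 3-approximation algorithm for it. Wang, Xu and Wu [8] added penalties for rejected clients, as in Charikar, et al. [9], and obtained the ratios 3 and 1.8526 for the resulting problem (PFLPWP). Luo [10] obtained a ratio below 1.853 with outliers in place of penalties. Shmoys, et al. [11] gave a constant ratio for service installation costs that satisfy an ordering assumption.

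Other restrictions are harmful. Ravi and Sinha [6] introduced priorities as a special case of multicommodity facility location, where a facility is opened in a configuration that supplies only some commodities. That problem contains set cover, and their ratio for it is logarithmic. This leaves the question of which service structures preserve a constant ratio. For covering problems, Chakrabarty, et al. [12] studied the effect of adding priorities, and Chan, et al. [13] gave a general sufficient condition for a constant ratio. We know of no earlier necessary and sufficient condition for facility location.

In this paper, we answer the question for the PFLPWP with an arbitrary *catalog*, that is, an arbitrary compatibility relation between configurations and commodities. Two patterns in the catalog decide the outcome.

- A *ladder* of order $k$ is a copy of the relation $\ge$ on $\{1,\dots,k\}$.
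- A *web* of order $k$ is a bipartite graph of minimum degree at least $k$, labelled by configurations and commodities, in which the ends of every edge are compatible and the ends of every path of length $3,5,\dots,2k-1$ are not.

For every class of catalogs, we prove that the following statements are equivalent unless P = NP (Theorem 4.6): the ladders and webs have bounded order; the natural LP has bounded integrality gap; there is a polynomial-time constant-factor approximation algorithm.

In particular, unless P = NP, priorities can be added to a constant-approximable class without losing this property exactly when its ladders are bounded, and two priority scales admit no constant ratio. The theorem is qualitative. The ratio and the exponent of the running time depend on the bound through Ramsey numbers, and we do not improve the constant of [8].

Our algorithm filters the LP solution as in [1], and then alternates between sampling facilities and solving the remaining covering LP. If a round makes too little progress, the dual solutions define a random walk that rarely brings a client back to a facility it can use. The proof uses $\varepsilon$-nets [14], whose role in covering goes back to Brönnimann and Goodrich [15]. We turn this walk into a web with the deletion method of Erdős [16] and majority arguments from stability theory (see Malliaris and Shelah [17]).

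Conversely, we turn any large ladder or web into a hardness gadget. The ladder gadget is related to the rectangle systems of Pach and Tardos [18]. Elbassioni, et al. [19] recently combined those systems with the framework of Kumar, et al. [20] to rule out constant ratios for hitting boxes in $\mathbb R^3$. Our reduction has to stay within one given finite catalog, so it encodes the input in the metric.

Section 2 contains the formulation, the definitions and a sampling lemma. Section 3 gives the algorithm and its analysis. Section 4 proves the hardness result and derives the dichotomy. Section 5 concludes.

## 2 Multicommodity Priority Facility Location Problem with Penalties

A *catalog* $\Gamma=(A,B,\sim)$ consists of a finite set $A$ of configurations, a finite set $B$ of commodities, and a relation $\sim$ between them. An instance over $\Gamma$ has facilities $\mathcal F$ and clients $\mathcal C$, placed in a metric space with distance $c$. Several of them may share a location.

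Facility $i$ has a configuration $a_i$, a positive integer level $l_i$, and an opening cost $f_i\ge0$. Client $j$ has a commodity $b_j$, a required level $l_j$, a demand $d_j>0$, and a penalty $p_j\in[0,\infty]$. Facility $i$ is *eligible* for $j$ if $a_i\sim b_j$ and $l_i\ge l_j$. Let $\mathcal F_j$ be the set of these facilities.

We open some facilities. Each client is then either connected to an open $i\in\mathcal F_j$ at cost $d_jc_{ij}$, or rejected at cost $p_j$. The total cost is to be minimized. All finite data are rational, the catalog is given as a table, and instances are assumed feasible. With one compatible configuration and commodity this is the PFLPWP, where each facility-level pair of [8] is regarded as a facility.

The linear programming relaxation is

$$
\begin{aligned}
\min\ &\sum_{i\in\mathcal F} f_iy_i+\sum_{j\in\mathcal C}\sum_{i\in\mathcal F_j}d_jc_{ij}x_{ij}+\sum_{j\in\mathcal C}p_jz_j\\
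\text{s.t. }&\sum_{i\in\mathcal F_j}x_{ij}+z_j\ge1,\quad \forall j\in\mathcal C,\\
&x_{ij}\le y_i,\quad \forall j\in\mathcal C,\ i\in\mathcal F_j,\\
&x,y,z\ge0,
\end{aligned}\tag{1}
$$

where $z_j$ is omitted if $p_j=\infty$.

All graphs in Sections 2 and 3 are finite, nonempty and bipartite, with *client vertices* and *facility vertices*. A *$\Gamma$-graph* has a commodity $b(v)$ on each client vertex $v$ and a configuration $a(u)$ on each facility vertex $u$, such that $a(u)\sim b(v)$ on every edge. Labels may repeat.

An *$s$-walk* is a walk $v_0,u_1,v_1,\dots,v_{s-1},u_s$ starting at a client vertex. It is an *$s$-path* if its vertices are distinct. It *returns* if $a(u_s)\sim b(v_0)$.

**Definition 2.1** A *ladder of order $k$* consists of $a_1,\dots,a_k\in A$ and $b_1,\dots,b_k\in B$ such that $a_g\sim b_h$ if and only if $g\ge h$. A *web of order $k$* is a $\Gamma$-graph of minimum degree at least $k$ in which no $s$-path with $2\le s\le k$ returns. Let $\kappa(\Gamma)$ be the largest order of a ladder or a web, or 0 if there is none.

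A web of order $k$ has no cycle of length at most $2k$, since a cycle of length $2s$ contains a returning $s$-path. If $k\ge2$, the neighbors of any vertex have distinct labels, since otherwise a 2-path would return. Thus $\kappa(\Gamma)\le|A|$. We often use the following fact, proved by repeatedly deleting vertices of small degree.

$(*)$ A graph with at least $K$ times as many edges as vertices has a subgraph of minimum degree at least $K$.

A *scheme* is a rational probability distribution on finitely many pairs $(v,u)$ of a client vertex and a facility vertex. Vertices of probability zero are discarded. The *random $s$-walk* of a scheme draws $(v_0,u_1)$ from the distribution, and then draws each vertex from the conditional distribution given the preceding vertex. A graph is viewed as the scheme that picks a uniform edge.

We next convert schemes into graphs. Let $\pi$ be the distribution of $u$, and let $D,\Delta,N$ be positive integers with all $N\pi(u)$ integral. The *random sample* of the scheme has $N\pi(u)$ copies of each $u$, so $N$ facility vertices in all, and $DN$ independently generated client vertices. Each client vertex is a copy of a random $v$ and has $\Delta$ *slots*. Given $v$, each slot independently draws $u$ conditionally on $v$ and is joined to a uniform copy of $u$. Copies inherit all labels.

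Suppose that for each $2\le s\le\ell$ some $s$-walks of the scheme are *forbidden*, and let $\beta_s$ be their total probability. A client vertex of the sample is *bad* if it lies on a cycle of length at most $2\ell$, or starts a path that projects to a forbidden walk. Two of its slots joined to the same vertex count as a cycle of length 2.

**Lemma 2.2** *As $N\to\infty$, a given client vertex is bad with probability at most $\sum_{s=2}^{\ell}(D\Delta^2)^s\beta_s+o(1)$.*

*Proof* An $s$-path from the given vertex is specified by one of its slots, by $s-1$ further distinct client vertices, and by an entry slot and a different exit slot for each of them. There are at most $(DN)^{s-1}\Delta^{2s-1}$ choices. The probability that a new client vertex is a copy of $v$, with its entry slot joined to a specified copy of $u$, is
$$\frac{\Pr(v,u)}{N\pi(u)}=\frac{\Pr(v\mid u)}{N}.$$
Hence each choice links up and projects to a forbidden walk with probability $N^{-(s-1)}\beta_s$. This gives the sum.

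A cycle through the given vertex with $s$ client vertices is specified in $O(N^{s-1})$ ways. It needs $s$ coincidences between disjoint pairs of slots, which together have probability at most $(N\min_u\pi(u))^{-s}$. So cycles contribute $O(1/N)$. ∎

**Corollary 2.3** *For all $\ell,K$ there is $\eta(\ell,K)>0$ with the following property. If all $\beta_s\le\eta(\ell,K)$, then some sample has a subgraph of minimum degree at least $K$, with no cycle of length at most $2\ell$ and no path projecting to a forbidden walk.*

*Proof* Take $D=1$, $\Delta=4K$, and $\eta$ so small that the sum in Lemma 2.2 is at most $1/4$. For large $N$, some sample has at most $N/2$ bad vertices. Deleting them leaves at least $2KN$ edges on at most $2N$ vertices. Apply $(*)$. ∎

## 3 LP-Rounding Algorithm

Throughout this section, $k\ge2$ is fixed and $\kappa(\Gamma)<k$.

### 3.1 The LP-Rounding Algorithm

The algorithm has two positive integer parameters $\gamma$ and $t$. They depend only on $k$ and are chosen in Lemma 3.5.

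**Algorithm 1** (The LP-rounding algorithm)

**Stage 1** (Reducing to a covering problem)

**Step 1** Compute an optimal solution $(x^*,y^*,z^*)$ of (1). Reject the clients with $z_j^*\ge1/2$, and let $U$ be the set of the others.

**Step 2** For $j\in U$, put $r_j:=4\sum_ic_{ij}x^*_{ij}$ and $N_j:=\{i\in\mathcal F_j: c_{ij}\le r_j\}$. For $U'\subseteq U$, define
$$\operatorname{val}(U'):=\min\Big\{\sum_if_iy_i:\ \sum_{i\in N_j}y_i\ge1\ \ \forall j\in U',\ y\ge0\Big\}.\tag{2}$$

**Step 3** Number the facilities $0,\dots,m-1$, and choose a prime $q$ with $m\le q\le2m$.

**Stage 2** (Opening facilities)

**Step 1** If $\operatorname{val}(U)=0$, go to Step 4. Otherwise compute an optimal $y$ in (2) for $U$, and put $\theta_i:=\min\{1,\lfloor(\gamma+1)qy_i\rfloor/q\}$.

**Step 2** For each polynomial $P$ of degree less than $t$ over $\mathbb Z_q=\{0,\dots,q-1\}$, form the sets
$$R:=\{i:P(i)<q\theta_i\},\qquad U_R:=\{j\in U:\text{ no } i\in R\cap\mathcal F_j\text{ has }c_{ij}\le\gamma r_j\}.$$

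**Step 3** Among these sets, choose $R$ minimizing $\sum_{i\in R}f_i+8\gamma\operatorname{val}(U_R)$. Open $R$, set $U:=U_R$, and go to Step 1 of this stage.

**Step 4** Open all facilities of cost zero. Connect each client that was not rejected to its closest open eligible facility.

### 3.2 Analysis of Algorithm 1

We first show that high-degree graphs without short cycles contain short returning paths of a special kind. We then deduce that sampling halves $\operatorname{val}(U)$ in expectation, which gives the ratio.

A *profile* is a function $B\to\{0,1\}$. A family $\Phi$ of profiles is *$n$-free* if there are no $\varphi_1,\dots,\varphi_n\in\Phi$ and $b_1,\dots,b_n\in B$ with $\varphi_g(b_h)=1\Leftrightarrow g\ge h$. The next lemma is standard in stability theory, and we include its proof.

**Lemma 3.1** *There are numbers $M(n,m)$ and $n'=n'(n)$ such that the following hold for every $n$-free family $\Phi$.*

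(i) *Every sequence of $M(n,m)$ members of $\Phi$ has a subsequence of length $m$ in which, for each $b$, one of the values 0 and 1 is taken at $b$ by fewer than $2n$ members.*

(ii) *The family of pointwise majorities of $4n-1$ members of $\Phi$ is $n'$-free.*

*Proof* (i) We may assume $m\ge3n$. Color each subsequence of length $2n$ according to which of the patterns $0^n1^n$ and $1^n0^n$ it shows at some $b$. By Ramsey's theorem there is a homogeneous subsequence $\varphi_1,\dots,\varphi_m$.

Suppose both values occur at least $2n$ times at some $b$. The value that first occurs $n$ times is followed by at least $n$ occurrences of the other. After reversing the sequence if necessary, homogeneity implies that every subsequence of length $2n$ shows $0^n1^n$. For $1\le h\le n$, choose $b_h$ at which $\varphi_h,\dots,\varphi_{h+2n-1}$ shows it. For $1\le g\le n$ we get $\varphi_{n+g}(b_h)=1\Leftrightarrow g\ge h$, a contradiction.

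(ii) Let $\psi_g$ be the majority of $\varphi_{g,1},\dots,\varphi_{g,4n-1}$, and suppose $\psi_g(b_h)=1\Leftrightarrow g\ge h$ for $g,h\le n'$. Two majorities intersect, so for $g>h$ some index $e$ has $\varphi_{g,e}(b_h)=1$ and $\varphi_{h,e}(b_g)=0$. Color $\{g,h\}$ by $e$. For large $n'$ there are $2n$ indices all of whose pairs have one color $e$. Renumber them $1,\dots,2n$ in order. Then $\varphi_{2g,e}(b_{2h-1})=1\Leftrightarrow g\ge h$, a contradiction. ∎

Now suppose that every vertex of a graph has a real *height*. A walk is *monotone* if each vertex is at least as high as the vertex two steps before it.

**Lemma 3.2** *In every graph with heights, the random $s$-walk with $s\le k$ is monotone with probability at least $(4k)^{-2k}$.*

*Proof* Let $E$ be the edge set and $n=2s-1$. Define $E=E_n\supseteq\dots\supseteq E_1$ as follows. To obtain $E_g$, write each edge as $ww'$, with $w$ on the side where the $g$th and $(g+1)$th edges of a walk meet. Keep $ww'\in E_{g+1}$ if at least $\deg(w)/(4k)$ edges $ww''\in E_{g+1}$ have $w''$ at least as high as $w'$.

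Considering the discarded edge at $w$ with the lowest $w'$ shows that fewer than $\deg(w)/(4k)$ edges are discarded at $w$. Hence $|E_1|\ge|E|/2$. If the $g$th edge of the walk lies in $E_g$, then with probability at least $1/(4k)$ the next edge lies in $E_{g+1}$ and preserves monotonicity. The required probability is therefore at least $\frac12(4k)^{-(n-1)}$. ∎

The following lemma is the main combinatorial step. It shows that, in the absence of ladders, restricting attention to monotone paths creates no new obstruction.

**Lemma 3.3** *There is $K=K(k)$ such that every $\Gamma$-graph with heights, with minimum degree at least $K$ and no cycle of length at most $2k$, has a monotone returning $s$-path for some $2\le s\le k$.*

*Proof* Call a $\Gamma$-graph with heights *evasive* if it has neither such a cycle nor such a path. Subgraphs of evasive graphs are evasive. So are the graphs obtained by *splitting* a vertex, that is, distributing its edges among copies with the same label and height. Indeed, paths and cycles of the new graph project to walks without repeated edges, and such a walk of length at most $2k$ is a path.

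Assume there is an evasive graph whose minimum degree is sufficiently large in terms of $k$. We construct a web of order $k$.

Let $\Phi_0$ consist of the profiles $b\mapsto[a\sim b]$ for $a\in A$. It is $k_0$-free for $k_0=k$. Let $\Phi_{e+1}$ consist of the majorities of $4k_e-1$ members of $\Phi_e$. It is $k_{e+1}$-free for $k_{e+1}=n'(k_e)$. Put $\tau=2\max_{e<2k}k_e$.

A *system of depth $e$* on a graph consists of profiles $\varphi_g^w\in\Phi_g$ for $0\le g\le e$, where $w$ ranges over facility vertices for even $g$ and over client vertices for odd $g$. We require that $\varphi_0^w$ is the profile of $a(w)$, and that for all $g\ge1$, $w$ and $b$,
$$\text{fewer than }\tau\text{ neighbors }w'\text{ of }w\text{ have }\varphi_{g-1}^{w'}(b)\ne\varphi_g^w(b).\tag{3}$$
A system is inherited under taking subgraphs and under splitting.

*Increasing the depth.* Suppose an evasive graph with edge set $E$ has a system of depth $e<2k-1$. Given a target degree $\delta$, put $m=\max\{2\delta,4k_e\}$, and suppose the minimum degree is at least $2\max\{m,M(k_e,m)\}$.

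Consider each vertex $w$ on the side belonging to $e+1$. By Lemma 3.1(i), applied to the profiles $\varphi_e^{w'}$ of its neighbors, we can extract disjoint groups of $m$ neighbors until fewer than $M(k_e,m)$ remain. Delete the remaining edges at $w$, and split $w$ into one copy per group. Give each copy, as its profile $\varphi_{e+1}$, the majority of any $4k_e-1$ profiles in its group. Then (3) holds for $g=e+1$.

The new edge set $E'$ satisfies $|E'|\ge|E|/2$. The split side has $|E'|/m$ vertices, and the other side has at most $|E|/(2m)\le|E'|/m$. By $(*)$, there is an evasive graph of minimum degree at least $\delta$ with a system of depth $e+1$.

*Making the behavior uniform.* Now fix an integer $\delta$ such that
$$2k(\tau+1)/\delta<\min\{(4k)^{-2k},\ \eta(k,k)\}.\tag{4}$$
If $K$ is large enough, $2k-1$ applications of the preceding step, with suitable target degrees, give an evasive graph of minimum degree at least $2^k\delta$ with a system of depth $2k-1$.

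Classify its client vertices by the vector $\big(\varphi^v_{2s-1}(b(v))\big)_{s=2}^k$, and keep the class incident with the most edges. There are at most $2^{k-1}$ classes. By $(*)$, we obtain an evasive graph $G$ of minimum degree at least $\delta$ in which all client vertices have the same vector $(\sigma_s)_{s=2}^k$.

Apply (3), with $b=b(v_0)$, at each of the $2s-1$ steps of the random $s$-walk of $G$. Except with probability at most $2k\tau/\delta$, we have $\varphi_0^{u_s}(b(v_0))=\sigma_s$.

Suppose $\sigma_s=1$ for some $s$. Then the walk fails to return with probability at most $2k\tau/\delta$. It immediately reverses some edge with probability at most $2k/\delta$, and otherwise it is a path. By Lemma 3.2 and (4), $G$ has a monotone returning $s$-path, which is impossible.

Hence all $\sigma_s$ are 0. For each $2\le s\le k$, the random $s$-walk therefore returns with probability at most $\eta(k,k)$. Forbid the returning walks. Corollary 2.3 gives a web of order $k$, contrary to $\kappa(\Gamma)<k$. ∎

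We use the $\varepsilon$-net theorem [14] in the following form. For all $d$ and $\varepsilon,\varepsilon'>0$ there is $n_0$ such that, for every distribution $\nu$ on a finite set and every set family of VC-dimension at most $d$, a sample of $n_0$ independent points from $\nu$ meets all members of measure at least $\varepsilon$ with probability at least $1-\varepsilon'$.

**Lemma 3.4** *For all $d,\gamma_0$ and $\varepsilon>0$, there are integers $\gamma\ge\gamma_0$ and $t$ with the following property. Let $\nu$ be a distribution on $\mathcal F$, and let $\mathcal S$ be a family of subsets of VC-dimension at most $d$. Let $R\subseteq\mathcal F$ be random, with $t$-wise independent membership events and $\Pr(i\in R)\ge\gamma\nu(i)$. Then, with probability at least $1-\varepsilon$, $R$ meets every $S\in\mathcal S$ with $\nu(S)\ge\varepsilon$.*

*Proof* By discarding elements independently, we may assume $\Pr(i\in R)=\lambda_i:=\gamma\nu(i)$. Let $R'$ have the same marginals and full independence. The set of values of a Poisson$(\gamma)$ number of draws from $\nu$ contains each $i$ independently with probability $1-e^{-\lambda_i}\le\lambda_i$. So, for large $\gamma$, the $\varepsilon$-net theorem shows that $R'$ fails with probability at most $\varepsilon/2$.

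Let $t=2n$. For $|I|\le n$, the Bonferroni inequalities place $\Pr(R=I)$ and $\Pr(R'=I)$ between the same two inclusion-exclusion partial sums, of orders $n-1$ and $n$. These sums differ by at most $\frac{\gamma^n}{n!}\prod_{i\in I}\lambda_i$. Also $\sum_I\prod_{i\in I}\lambda_i\le e^\gamma$ and $\Pr(|R|>n)\le\gamma^n/n!$. Thus $R$ fails with probability at most $\varepsilon/2+(e^\gamma+1)\gamma^n/n!$, which is at most $\varepsilon$ for large $n$. ∎

If the polynomial in Stage 2 is chosen uniformly, the events $i\in R$ are $t$-wise independent and have probabilities $\theta_i$.

**Lemma 3.5** *There are $\gamma$ and $t$, depending only on $k$, such that in every round*
$$\mathbb E[\operatorname{val}(U_R)]\le\operatorname{val}(U)/2.$$

*Proof* For $i\in\mathcal F$ and $j\in U$, let
$$S(i,j)=\{i'\in\mathcal F:\ a_{i'}\sim b_j,\ l_{i'}\ge l_i,\ c_{ii'}\le2kr_j\}.$$
The sets $\{i':a_{i'}\sim b\}$ shatter no $k$ facilities, as this would give a ladder of order $k$. By the Sauer–Shelah lemma they have at most $(n+1)^{k-1}$ traces on $n$ facilities. For fixed $i$, the level condition is fixed and the balls around $i$ have at most $n+1$ traces. So the family $\mathcal S_i=\{S(i,j):j\in U\}$ has at most $(n+1)^k$ traces, and its VC-dimension is bounded by some $d(k)$.

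Take $K$ from Lemma 3.3, put $\varepsilon=\eta(k,K)/5$, and take $\gamma\ge2k+1$ and $t$ from Lemma 3.4. Suppose that $W:=\mathbb E[\operatorname{val}(U_R)]>\operatorname{val}(U)/2$.

For each outcome $R$, choose a rational optimal dual solution $\alpha^R\ge0$ of (2) for $U_R$. It is supported on $U_R$, and
$$\sum_j\alpha_j^R=\operatorname{val}(U_R),\qquad\sum_{j:\,i\in N_j}\alpha_j^R\le f_i\quad\forall i\in\mathcal F.$$
If $j$ belongs to some $U_R$, then no $i\in N_j$ has $\theta_i=1$. Hence $\sum_{i\in N_j}\theta_i\ge\gamma+1-m/q\ge\gamma$. The distribution $\mu_j$ on $N_j$ proportional to $\theta$ therefore satisfies
$$\mu_j(i)\le\theta_i/\gamma\le2y_i.\tag{5}$$
Define a probability distribution on triples by $Q(R,j,i)=\Pr(R)\,\alpha_j^R\,\mu_j(i)/W$. By (5) and dual feasibility, its marginal on $(R,i)$ satisfies
$$Q(R,i)\le4\Pr(R)\,\frac{f_iy_i}{\operatorname{val}(U)}.\tag{6}$$

The marginal of $Q$ on $(j,i)$ is a scheme, in which $i$ given $j$ has distribution $\mu_j$. Give facility $i$ the height $l_i$ and client $j$ the height $-r_j$. Fix $2\le s\le k$. Generate the random $s$-walk $j_0,i_1,\dots,i_s$ by drawing $(R,j_0,i_1)$ from $Q$ and continuing from $i_1$ with fresh randomness. Let $\nu_i$ be the distribution of $i_s$ given $i_1=i$. It is a mixture of the $\mu_j$, so $\nu_i\le\theta/\gamma$ pointwise.

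Call $(R,i)$ *exceptional* if $R$ misses a member of $\mathcal S_i$ of $\nu_i$-measure at least $\varepsilon$. For each fixed $i$, this has probability at most $\varepsilon$ under the original distribution of $R$, by Lemma 3.4. By (6), $(R,i_1)$ is exceptional with $Q$-probability at most $4\varepsilon$.

Every facility of $S(i_1,j_0)$ is eligible for $j_0$ and lies within distance $(2k+1)r_{j_0}\le\gamma r_{j_0}$ of it. Since $j_0\in U_R$, the set $R$ misses $S(i_1,j_0)$. Thus, unless $(R,i_1)$ is exceptional, $i_s$ lies in this set with conditional probability less than $\varepsilon$.

On the other hand, along a monotone walk the levels of the facilities do not decrease, and consecutive facilities are at distance at most $2r_{j_0}$. So a monotone returning walk has $i_s\in S(i_1,j_0)$. Such walks therefore have probability at most $5\varepsilon=\eta(k,K)$.

Forbid these walks for all $2\le s\le k$. The graph given by Corollary 2.3 contradicts Lemma 3.3. ∎

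We can now bound the total cost.

**Theorem 3.6** *For every $k\ge2$ there are constants $\gamma,t$ such that, on all instances with $\kappa(\Gamma)<k$, Algorithm 1 runs in deterministic polynomial time and returns a solution of cost at most $24\gamma$ times the optimum of (1).*

*Proof* Let $F^*,C^*,P^*$ be the opening, connection and penalty costs of $(x^*,y^*,z^*)$. The rejected clients cost at most $2P^*$. Every other client has $\sum_ix^*_{ij}\ge1/2$, and at most $1/4$ of this mass lies beyond distance $r_j$. Hence $4y^*$ is feasible for (2), and initially $\operatorname{val}(U)\le4F^*$.

In each round, $\mathbb E\sum_{i\in R}f_i\le2\gamma\operatorname{val}(U)$. By Lemma 3.5, the chosen $R$ satisfies
$$\sum_{i\in R}f_i+8\gamma\operatorname{val}(U_R)\le6\gamma\operatorname{val}(U).$$
So $U$ shrinks in every round, and each round examines at most $(2m)^t$ sets. Summing the inequality over the rounds bounds the opening cost by $24\gamma F^*$.

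When $\operatorname{val}(U)=0$, each remaining $N_j$ contains a facility of cost zero. Thus every connected client travels at most $\gamma r_j$, and the connection cost is at most $4\gamma C^*$. ∎

## 4 Hardness of Approximation and the Dichotomy

In this section, we show that a large ladder or web rules out a given constant ratio.

A *$\Delta$-hypergraph* has nonempty edges of size at most $\Delta$ and vertex degrees at most $\Delta$. Chlebík and Chlebíková [21] proved that, for all large $d$, minimum dominating set in graphs of maximum degree $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$. Passing to closed neighborhoods gives the following fact.

$(**)$ For every $\rho'$ and all large enough $\Delta$, minimum hitting set in $\Delta$-hypergraphs is NP-hard to approximate within $\rho'$.

### 4.1 The Reduction

Fix $\Delta\ge2$, and put
$$T=\Delta^2,\quad\delta=\frac{2^{-\Delta}}{\Delta},\quad C=\frac{16\Delta}{\delta},\quad h=\Delta C,\quad\Lambda=TC\Delta^2,\quad\varepsilon=\frac{\delta}{16T}.$$

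We consider schemes whose vertices carry levels as well as labels from $\Gamma$, such that $u$ is eligible for $v$ in every pair of positive probability. Each client vertex also has a *radius* $r(v)\in\{1,h,h^2,\dots\}$. Let $r_{\max}$ be the largest radius, and put $\ell=hr_{\max}$.

An $s$-walk with $s\ge2$ is a *shortcut* if $u_s$ is eligible for $v_0$, none of $u_2,\dots,u_{s-1}$ is, and
$$r(v_1)+\dots+r(v_{s-1})<h\,r(v_0).$$
This forces $s\le\ell$. Let $\beta_s$ be the probability that the random $s$-walk is a shortcut.

**Lemma 4.1** *There is $k=k(\Delta)$ such that every catalog with $\kappa(\Gamma)\ge k$ has such a scheme with at most $k$ levels and $\sum_{s=2}^\ell\Lambda^s\beta_s\le\varepsilon$. If $\Gamma$ has a web of order $k$, one level suffices.*

*Proof* We treat the two obstructions separately.

(i) Suppose there is a web of order $k\ge h$. Use it as the scheme, with all levels and radii equal to 1, so that $\ell=h$. A shortcut cannot be a path, so it immediately reverses some edge. Hence $\beta_s\le2h/k$. The sum is at most $2h^2\Lambda^h/k$, which is at most $\varepsilon$ for large $k$.

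(ii) Suppose there is a ladder $a_1,\dots,a_k$, $b_1,\dots,b_k$ with $k\ge Q^n$, where $n$ and $Q$ are chosen below. The facility vertices are the words of length $n$ over $Q$ letters, numbered $1,\dots,Q^n$ lexicographically. Word $u$ has configuration $a_u$ and level $Q^n+1-u$.

The client vertices are the words of length $g\in\{0,\dots,n-1\}$. The extensions of such a word $v$ to length $n$ form an interval $[u',u'']$. Give $v$ the commodity $b_{u'}$, the level $Q^n+1-u''$, and the radius $h^g$. Then $u$ is eligible for $v$ exactly when $v$ is a prefix of $u$.

The scheme chooses $u$ and $g$ uniformly and independently, and lets $v$ be the prefix of $u$ of length $g$. Thus the walk passes from $u_e$ to $u_{e+1}$ by choosing a fresh uniform length $g_e$ and redrawing all letters after position $g_e$. Let $g_0$ be the length of $v_0$. In a shortcut, $g_{s-1}\le g_0$.

If $g_{s-1}<g_0$, the $g_0$th letter of $u_s$ is fresh, so $u_s$ is eligible for $v_0$ with probability at most $1/Q$. If $g_{s-1}=g_0$ and $u_s$ is eligible for $v_0$, then so is $u_{s-1}$. For a shortcut this forces $s=2$, and $g_1=g_0$ has probability $1/n$. Since $\ell=h^n$, the sum is at most
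$$\Lambda^2/n+h^n\Lambda^{h^n}/Q.$$
Choose first $n$ and then $Q$ to make this at most $\varepsilon$. ∎

Take the random sample of this scheme with $D=TC$ and $\Delta$ slots, forbidding the shortcuts. Divide its client vertices in advance into $T$ color classes of size $CN$. Let $Z$ be its set of $N$ facility vertices. For a client vertex $v$ of the scheme, let $\mu_v$ be the distribution on $Z$ of a slot of a copy of $v$. The average $\mathbb E_v\mu_v$ is uniform on $Z$.

**Lemma 4.2** *For some $N$, some sample has the following property after its bad vertices are deleted. For every color and all $Z_1,\dots,Z_\Delta\subseteq Z$ with $\mathbb E_v\prod_g\mu_v(Z_g)\ge\delta$, a remaining client vertex of that color has its $g$th slot in $Z_g$ for every $g$.*

*Proof* For large $N$, Lemmas 2.2 and 4.1 bound the expected number of bad vertices by $2\varepsilon TCN=\delta CN/8$. So with probability at least $3/4$ there are fewer than $\delta CN/2$ of them.

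For a fixed color and fixed sets, the number of suitable client vertices before deletion is binomial with mean at least $\delta CN$. By the Chernoff bound, it is at most $\delta CN/2$ with probability at most $e^{-\delta CN/8}=e^{-2\Delta N}$. There are at most $T2^{\Delta N}$ choices, so a union bound finishes the proof. ∎

Call the resulting graph $G$. It has no cycle of length at most $2\ell$, and none of its paths is a shortcut. It depends only on $\Gamma$ and $\Delta$, so its size is a constant in the reduction.

**Reduction 1** (From a $\Delta$-hypergraph $H=(V,E)$ to an instance $\mathcal I$)

**Step 1** Greedily color $E$ with $T$ colors so that edges of one color are disjoint. Write each edge as a tuple $(x_1,\dots,x_\Delta)$, repeating vertices if necessary.

**Step 2** For $x\in V$ and $z\in Z$, create a facility $(x,z)$ with the configuration and level of $z$. Its opening cost is $f:=hr_{\max}$.

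**Step 3** For $e\in E$ and each client vertex $w$ of $G$ with the color of $e$, create a client $(e,w)$ with the commodity and level of $w$. Its demand is $r_{\max}/r(w)$ and its penalty is infinite.

**Step 4** If $e=(x_1,\dots,x_\Delta)$ and the slots of $w$ are joined to $z_1,\dots,z_\Delta$, link $(e,w)$ to each $(x_g,z_g)$ by an edge of length $r(w)$. Use the shortest-path metric, truncated at $hr_{\max}$.

### 4.2 Analysis of Reduction 1

Every facility linked to a client is eligible for it and serves it at cost $r_{\max}$. We first show that all other connections are expensive.

**Lemma 4.3** *Connecting a client to an eligible facility that is not linked to it costs at least $f$.*

*Proof* The projection $(x,z)\mapsto z$, $(e,w)\mapsto w$ is injective on the neighbors of each vertex. At a client, this holds because the slots of $w$ are joined to distinct vertices. At a facility $(x,z)$, two neighbors $(e,w)$ and $(e',w)$ come from edges of the same color containing $x$, so $e=e'$.

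Suppose an eligible facility not linked to $(e,w)$ is at distance less than $h\,r(w)$ from it. A shortest path to that facility is an $s$-path with $2\le s\le\ell$. Its projection never reverses an edge immediately, and so is a path of $G$. The projection ends at a vertex eligible for $w$. Cutting it at the first eligible $u_{s'}$ with $s'\ge2$ gives a shortcut, a contradiction. Hence the cost is at least $h\,r(w)\cdot r_{\max}/r(w)=f$. ∎

**Lemma 4.4** (i) *A fractional hitting set of $H$ of value $\sigma$ satisfies $|E|\le\Delta\sigma$ and gives a solution of (1) for $\mathcal I$ of cost at most $2fN\sigma$. This solution is integral if the hitting set is.*

(ii) *From a solution of $\mathcal I$ of cost $\Omega$, one can find in polynomial time a hitting set of size at most $2\Omega/(fN)+|E|/\Delta$.*

*Proof* (i) Summing the edge constraints gives $|E|\le\Delta\sigma$. Open each $(x,z)$ to the extent that $x$ is chosen, and serve each client by linked facilities. The cost is at most $fN\sigma+|E|CNr_{\max}\le2fN\sigma$.

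(ii) For each client with no open linked facility, open one. By Lemma 4.3, the resulting set $S$ of open facilities has $f|S|\le\Omega$. Put $S_x=\{z:(x,z)\in S\}$. For each client vertex $v$ of the scheme, let
$$X_v=\{x\in V:\mu_v(S_x)\ge1/2\}.$$
Then $\mathbb E_v|X_v|\le2\sum_x|S_x|/N\le2\Omega/(fN)$.

Consider an edge $e=(x_1,\dots,x_\Delta)$. Every client $(e,w)$ has an open linked facility, so Lemma 4.2 implies
$$\mathbb E_v\prod_{g=1}^\Delta\mu_v(Z\setminus S_{x_g})<\delta.$$
If $X_v$ misses $e$, the product exceeds $2^{-\Delta}$. This therefore happens with probability at most $2^\Delta\delta=1/\Delta$.

Add to $X_v$ one vertex from each missed edge. The resulting hitting set has expected size at most $2\Omega/(fN)+|E|/\Delta$. Try all $v$ and keep the smallest. ∎

**Theorem 4.5** *For every $\rho\ge1$ there is $k$ such that, for every fixed catalog with $\kappa(\Gamma)\ge k$, the problem is NP-hard to approximate within $\rho$, and the integrality gap of (1) exceeds $\rho$. This holds with unit demands, equal opening costs, no rejection, and at most $k$ levels. If $\Gamma$ has a web of order $k$, it holds with one level.*

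*Proof* By Lemma 4.4, a $\rho$-approximate solution of $\mathcal I$ gives a $(4\rho+1)$-approximate hitting set. For large $\Delta$, finding one is NP-hard by $(**)$.

For the gap, fix an integer $n>8\rho+1$ and let $H$ consist of all $n$-subsets of a $2n$-set. Take $\Delta$ large enough that $H$ is also a $\Delta$-hypergraph. It has a fractional hitting set of value 2, while every hitting set has at least $n+1$ vertices. By Lemma 4.4, the optimum of (1) is at most $4fN$, and the integer optimum is at least $fN(n-1)/2$. Their ratio exceeds $\rho$.

Take $k=k(\Delta)$ from Lemma 4.1. The demands are integers bounded by a constant, so each client can be replaced by unit-demand copies at the same location. ∎

### 4.3 The Dichotomy

Theorems 3.6 and 4.5 together give the main result of this paper.

**Theorem 4.6** *Let $\mathcal G$ be any class of catalogs, and consider the instances whose catalog lies in $\mathcal G$.*

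(i) *If $\kappa$ is bounded on $\mathcal G$, then (1) has bounded integrality gap, and there is a deterministic polynomial-time constant-factor approximation algorithm.*

(ii) *Otherwise the integrality gap is unbounded, and for every $\rho$ there is a fixed $\Gamma\in\mathcal G$ for which $\rho$-approximation is NP-hard.*

We illustrate the criterion on some natural classes. A class of graphs has *bounded degeneracy* if the minimum degrees of their subgraphs are bounded.

**Corollary 4.7** *Assume P ≠ NP.*

(i) *Suppose a class of catalogs admits a constant ratio when there is only one level. Then it admits a constant ratio with arbitrary levels if and only if its ladders have bounded order.*

(ii) *For every $\rho$ there is $L$ such that facility location with two priority scales, of $L$ levels each, has no polynomial-time $\rho$-approximation.*

(iii) *If the compatibility graphs of a class exclude a fixed $K_{n,n}$, then the class admits a constant ratio if and only if these graphs have bounded degeneracy.*

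(iv) *Fix $d$. Suppose configurations and commodities are $d$-tuples over an arbitrary alphabet, and compatibility depends only on the set of coordinates in which they agree. Then there is a constant ratio depending only on $d$.*

*Proof* (i) By the last statement of Theorem 4.5, the webs have bounded order. Apply Theorem 4.6.

(ii) The second scale is the catalog with $A=B=\{1,\dots,L\}$ and relation $\ge$, which is a ladder.

(iii) A ladder of order $2k$ contains $K_{k,k}$. A web of order $k\ge2$ maps onto a subgraph of minimum degree at least $k$, because neighbors have distinct labels. So bounded degeneracy bounds $\kappa$.

Conversely, consider the random $s$-walk, $s\ge2$, in a subgraph of large minimum degree $K$, and fix $\xi>0$. By the Kővári–Sós–Turán theorem [22], there is $M=M(n,\xi)$ such that a bipartite graph of density at least $\xi$ with both sides of size at least $M$ contains $K_{n,n}$. So, if $K\ge M$, fewer than $M$ client vertices are compatible with at least a $\xi$ fraction of the neighbors of $v_{s-1}$.

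Given $v_{s-1}$, the vertices $v_0$ and $u_s$ are independent, and by reversibility $v_0$ takes each value with probability at most $1/K$. The walk therefore returns with probability at most $\xi+M/K$. If the degeneracy is unbounded, Corollary 2.3 gives webs of every order.

(iv) In a ladder, color each pair $g>h$ by the agreement sets of $(a_g,b_h)$ and $(a_h,b_g)$. A long ladder has four indices, renumbered $1,\dots,4$, all of whose pairs have one color $(I,J)$. In a coordinate of $I$ we have $a_2=b_1=a_4=b_3$, so $I\subseteq J$. In a coordinate of $J$ we have $a_3=b_4=a_1=b_2$, so $J\subseteq I$. This contradicts $a_3\sim b_2$ and $a_2\not\sim b_3$.

In a web of order $k\ge2$, keep the edges with the most frequent agreement set $I$. For each coordinate outside $I$, color the alphabet red and blue at random. Keep only the edges whose facility end is red and whose client end is blue in all these coordinates. Some outcome keeps at least an $8^{-d}$ fraction of the original edges.

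The ends of any remaining 2-path would agree exactly on $I$, so the path would return. Hence there is no such path, and the remaining graph is a forest. As the web has at least $k/2$ times as many edges as vertices, $k<2\cdot8^d$. ∎

## 5 Conclusion

We have determined, assuming P ≠ NP, which classes of commodity catalogs can be combined with priorities and penalties at a constant approximation ratio. Ladders and webs are the only obstructions, and the natural LP certifies a constant ratio whenever any polynomial-time algorithm achieves one.

Our upper and lower bounds, as functions of $\kappa$, are far apart, and it would be worthwhile to bring them closer. For the problem with a single level, our results classify all classes with bounded ladders. The single-level case with unbounded ladders and bounded webs is left open.

## References

[1] Shmoys D B, Tardos É, and Aardal K I, Approximation algorithms for facility location problems, *Proceedings of STOC*, 1997, 265–274.

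[2] Guha S and Khuller S, Greedy strikes back: Improved facility location algorithms, *Proceedings of SODA*, 1998, 649–657.

[3] Li S, A 1.488-approximation algorithm for the uncapacitated facility location problem, *Proceedings of ICALP*, Part II, 2011, 77–88.

[4] OpenAI, The approximation threshold for metric $k$-median, preprint, github.com/openai/math, 2026.

[5] Hajiaghayi M, Mahdian M, and Mirrokni V, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[6] Ravi R and Sinha A, Multicommodity facility location, *Proceedings of SODA*, 2004, 342–349.

[7] Mahdian M, Facility location and the analysis of algorithms through factor-revealing programs, Ph.D. thesis, Massachusetts Institute of Technology, 2004.

[8] Wang F, Xu D, and Wu C, Approximation algorithms for the priority facility location problem with penalties, *J. Syst. Sci. Complex.*, 2015, DOI: 10.1007/s11424-014-2157-2.

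[9] Charikar M, Khuller S, Mount D M, and Narasimhan G, Algorithms for facility location problems with outliers, *Proceedings of SODA*, 2001, 642–651.

[10] Luo H, Exact-quota facility location: A transfer framework and three approximation guarantees, arXiv:2611.18262, 2026.

[11] Shmoys D B, Swamy C, and Levi R, Facility location with service installation costs, *Proceedings of SODA*, 2004.

[12] Chakrabarty D, Grant E, and Könemann J, On column-restricted and priority covering integer programs, *Proceedings of IPCO*, 2010, arXiv:1003.1507.

[13] Chan T M, Grant E, Könemann J, and Sharpe M, Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, *Proceedings of SODA*, 2012.

[14] Haussler D and Welzl E, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.*, 1987, **2**: 127–151.

[15] Brönnimann H and Goodrich M T, Almost optimal set covers in finite VC-dimension, *Discrete Comput. Geom.*, 1995, **14**: 463–479.

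[16] Erdős P, Graph theory and probability, *Canad. J. Math.*, 1959, **11**: 34–38.

[17] Malliaris M and Shelah S, Regularity lemmas for stable graphs, *Trans. Amer. Math. Soc.*, 2014, **366**: 1551–1585.

[18] Pach J and Tardos G, Tight lower bounds for the size of epsilon-nets, *J. Amer. Math. Soc.*, 2013, **26**: 645–658.

[19] Elbassioni K, Gajjala R, and Ray S, Tight approximation thresholds for geometric stabbing, arXiv:2607.28062, 2026.

[20] Kumar A, Manokaran R, Tulsiani M, and Vishnoi N K, On LP-based approximability for strict CSPs, *Proceedings of SODA*, 2011.

[21] Chlebík M and Chlebíková J, Approximation hardness of dominating set problems in bounded degree graphs, *Inform. Comput.*, 2008, **206**: 1264–1275.

[22] Kővári T, Sós V T, and Turán P, On a problem of K. Zarankiewicz, *Colloq. Math.*, 1954, **3**: 50–57.
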